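# Convex Eigenfunctions for Filter Stability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Joshi and Mehta defined the Poincaré constant of a hidden Markov model (HMM) through the contraction of a backward map over a finite horizon. This paper asks whether that constant is an eigenvalue, as it is for a reversible Markov process. The setting is a finite state-space with white noise observations.

For an irreducible signal and a prior of full support, the constant converges to a limit $c>0$ as the horizon grows. The number $-c$ is the leading eigenvalue of the generator of the filter modulo affine functions, and it has a convex eigenfunction. The associated Bregman divergence between the correct and the incorrect filter, multiplied by $e^{ct}$, is a martingale. The filter process mixes at exactly the smaller of $c$ and the spectral gap of the signal, and $c$ is the supremum of the rates certified by polynomial Lyapunov functions. Under a further algebraic condition, valid for almost every observation function, the eigenfunction is unique and gives the leading term of the expected $\chi^2$-divergence. Without irreducibility, such a martingale still exists for priors of full support, with $c$ defined as a lower limit.

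## I. Introduction

For a reversible Markov process, the Poincaré inequality (PI) is saturated by an eigenfunction. Consider an irreducible reversible chain with rate matrix $A$, spectral gap $\lambda$, and $A\phi=-\lambda\phi$. In the normalization of [1], its Poincaré constant is $2\lambda$. Any two solutions $\mu_t,\nu_t$ of the forward Kolmogorov equation satisfy

$$|\mu_t(\phi)-\nu_t(\phi)|^2=e^{-2\lambda t}\,|\mu_0(\phi)-\nu_0(\phi)|^2 .$$

The left-hand side is the Bregman divergence of the convex function $\rho\mapsto\rho(\phi)^2$. The chain therefore has a divergence that dissipates at exactly the Poincaré rate.

For an HMM, a Poincaré constant $c^\rho_\tau$ is introduced in [1], [2]. It depends on a prior $\rho$ and a horizon $\tau$, and its positivity is tied to detectability. Its definition is an optimization over terminal conditions of a backward equation, and it is used there to obtain inequalities.

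### A. Questions and contributions of this paper

**Q1.** Is the Poincaré constant of an HMM an eigenvalue? If so, does some divergence between filters dissipate at exactly that rate?

**Q2.** Is it the true rate of $\chi^2$ filter stability, and how does the prefactor depend on the priors?

**Q3.** Can it be characterized by an inequality that involves neither a horizon nor an expectation?

For finite irreducible signals, Q1 is answered in Prop. 1, Q2 in Prop. 3 (under an additional algebraic condition), and Q3 in Prop. 4. Prop. 2 extends the exact dissipation to every finite HMM with priors of full support.

The link between these results is that the backward map, composed with its adjoint, is the Hessian of an expected entropy. The question of its decay thereby becomes a Perron–Frobenius problem in the cone of convex functions.

### B. Outline of the paper

Sec. II fixes the model, and Sec. III relates the backward map to the semigroup of the filter. Secs. IV and V contain the main results, which are illustrated in Sec. VI. All proofs are collected in the Appendix.

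## II. Mathematical Preliminaries

### A. Hidden Markov model

The signal $X$ is a Markov chain on $\mathbb S=\{1,\dots,d\}$, $d\ge2$, with rate matrix $A$. The observation is

$$Z_t=\int_0^t h(X_s)\,ds+W_t ,$$

where $h=(h^1,\dots,h^m):\mathbb S\to\mathbb R^m$ and $W$ is a standard Brownian motion independent of $X$. The filtration of $Z$ is $\mathcal Z_t$.

**Notation.** The probability simplex is $\mathcal P$, and $\mathcal P^\circ$ is the set of priors of full support. The vertices are $e_1,\dots,e_d$, and $\rho_0$ is the uniform prior. For a vector or a matrix, $|\cdot|$ is the sum of the absolute values of the entries. The letter $C$ denotes positive constants that do not depend on time.

Under $\mathsf P^\rho$ the prior is $\rho$. Under the reference measure $\tilde{\mathsf P}$, $Z$ is a Brownian motion. With $H_j=\operatorname{diag}(h^j)$, the Zakai flow is

$$dS_t=A^\top S_t\,dt+\sum_j H_jS_t\,dZ^j_t,\qquad S_0=I .$$

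The matrix $S_t$ is invertible and non-negative, with positive diagonal. The likelihood and the filter are

$$U_t(\rho):=\mathbf 1^\top S_t\rho=\frac{d\mathsf P^\rho}{d\tilde{\mathsf P}}\Big|_{\mathcal Z_t},\qquad \pi^\rho_t=\frac{S_t\rho}{U_t(\rho)} .$$

The likelihood is an average of Girsanov densities with bounded drift. Each entry of $S_t$ is a transition probability times such an average. By Jensen's inequality, $\tilde{\mathsf E}\,U_t(\rho)^q\le e^{C_qt}$ for every real $q$, and every entry of $S_t$ that is not identically zero has moments of all real orders. These bounds justify the differentiations under the expectation below.

**Assumption 1.** $A$ is irreducible.

In that case all entries of $S_t$ are positive for $t>0$. The spectral gap of the signal is $\lambda:=\min\{-\operatorname{Re}\zeta:\zeta\ne0\text{ an eigenvalue of }A\}$.

### B. Backward map and Poincaré constant

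Fix $\rho\in\mathcal P^\circ$ and $\tau>0$. Consider $\mathcal Z_\tau$-measurable random functions $F$ with $\pi^\rho_\tau(F)=0$, normed by $\|F\|^2=\mathsf E^\rho|F(X_\tau)|^2$. The backward map of [1] takes $F$ to an element of $L^2(\rho)$:

$$(\mathsf L^\rho_\tau F)(x)=\mathsf E^\rho\big(F(X_\tau)\mid X_0=x\big).$$

In [1], the energy of $F$ equals $\|F\|^2-\|\mathsf L^\rho_\tau F\|^2$. The Poincaré constant defined there is thus given by

$$e^{-\tau c^\rho_\tau}=\|\mathsf L^\rho_\tau\|^2 .$$

For $\mu,\nu\in\mathcal P^\circ$, set $\gamma_T=d\pi^\mu_T/d\pi^\nu_T$ and $y_0=1+\mathsf L^\nu_T(\gamma_T-1)$. It is shown in [1] that

$$\big(\mathsf E^\mu\chi^2(\pi^\mu_T|\pi^\nu_T)\big)^2\le \operatorname{var}^\nu(y_0(X_0))\;\chi^2(\mu|\nu). \tag{1}$$

## III. Semigroup of the Filter

The filter is a Markov process on $\mathcal P$ with semigroup $(\Pi_t\Phi)(\rho)=\mathsf E^\rho\,\Phi(\pi^\rho_t)$. Its generator is

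$$\mathcal G\Phi(\rho)=\nabla\Phi(\rho)^\top A^\top\rho+\tfrac12\sum_j\nabla^2\Phi(\rho)\big[(h^j-\rho(h^j))\rho\big].$$

Here $\nabla^2\Phi(\rho)[v]=v^\top\nabla^2\Phi(\rho)v$, and products of vectors are entrywise. The operator $\mathcal G$ maps polynomials to polynomials.

Functions on $\mathcal P$ are extended to the orthant by homogeneity of degree one. This preserves convexity and gives

$$\Pi_t\Phi(x)=\tilde{\mathsf E}\,\Phi(S_tx),\qquad \nabla^2\Phi(x)\,x=0. \tag{2}$$

**Notation.**

- $\Phi\equiv\Phi'$ means that $\Phi'-\Phi$ is affine, and $\Phi\preceq\Phi'$ means that $\Phi'-\Phi$ is convex.
- $\Phi\in C^2(\mathcal P)$ is *strongly convex* if $\nabla^2\Phi(\rho)[v]>0$ for all $\rho\in\mathcal P$ and $v\notin\mathbb R\rho$.
- The Bregman divergence is $B_\Phi(\mu,\nu)=\Phi(\mu)-\Phi(\nu)-\nabla\Phi(\nu)^\top(\mu-\nu)$.
- $\operatorname{Ent}(\rho)=\sum_i\rho_i\log\rho_i$. Its Bregman divergence is the relative entropy $\mathsf D(\mu|\nu)$.

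**Lemma 1.** For any $A$, the following hold.

(a) $\Pi_t$ maps $\rho\mapsto\rho(f)$ to $\rho\mapsto\rho(e^{tA}f)$, and it preserves convexity.

(b) For $\Phi\in C^1(\mathcal P)$ and $\mu,\nu\in\mathcal P$,

$$\mathsf E^\mu B_\Phi(\pi^\mu_t,\pi^\nu_t)=B_{\Pi_t\Phi}(\mu,\nu).$$

This also holds for $\Phi=\operatorname{Ent}$ if $\nu\in\mathcal P^\circ$, or if $t>0$ and Assumption 1 holds.

(c) For $\rho\in\mathcal P^\circ$ and $f\in\mathbb R^d$,

$$\|(\mathsf L^\rho_t)^*f\|^2=\nabla^2(\Pi_t\operatorname{Ent})(\rho)[\rho f].$$

(d) For $\mu,\rho\in\mathcal P^\circ$ and $f=\mu/\rho$, one has $(\min f)\,\mathsf E^\mu\chi^2(\pi^\mu_t|\pi^\rho_t)\le\|(\mathsf L^\rho_t)^*f\|^2$.

*Proof.* See Appendix A.

## IV. Poincaré Constant as an Eigenvalue

### A. Function space

Let

$$\Omega=\{z\in\mathbb C^d:\ \mathbf 1^\top z=1,\ \operatorname{Re}(z_i\bar z_j)\ge0\ \ \forall i,j\}\supset\mathcal P .$$

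Let $\mathcal B$ be the uniform closure of the polynomials on the compact set $\Omega$. Appendix C shows that members of $\mathcal B$ are determined by their values on $\mathcal P$, and that $\operatorname{Ent}\in\mathcal B$. The space is needed only to give a meaning to the spectrum of $\mathcal G$.

### B. Main result

**Proposition 1 (Answer to Q1).** Under Assumption 1, there is a number $c\in(0,\infty)$ with the following properties.

(i) $c^\rho_\tau\to c$ as $\tau\to\infty$, for every $\rho\in\mathcal P^\circ$.

(ii) There is a convex, non-affine $\Psi\in C^\infty(\mathcal P)$ with $\Pi_t\Psi\equiv e^{-ct}\Psi$. For all $\mu,\nu\in\mathcal P$, the process $e^{ct}B_\Psi(\pi^\mu_t,\pi^\nu_t)$ is a $\mathsf P^\mu$-martingale. In particular,

$$\textbf{(exact dissipation)}\qquad \mathsf E^\mu B_\Psi(\pi^\mu_t,\pi^\nu_t)=e^{-ct}B_\Psi(\mu,\nu). \tag{3}$$

(iii) $\Pi_t$ is compact on $\mathcal B$ for $t>0$, so the spectrum of $\mathcal G$ is discrete. It contains $-c$ and the eigenvalues of $A$. Every other eigenvalue has real part at most $-c$.

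(iv) The filter has a unique invariant law $M$, and

$$\lim_{t\to\infty}\frac1t\log\sup_{\|\Phi\|_{C^2(\mathcal P)}\le1}\ \sup_{\rho\in\mathcal P}\big|\mathsf E^\rho\Phi(\pi^\rho_t)-M(\Phi)\big|=-\min(\lambda,c).$$

*Proof.* See Appendix D.

Exact dissipation does not rely on ergodicity.

**Proposition 2.** Let $A$ be any rate matrix. Then $c:=\liminf_{\tau\to\infty}c^\rho_\tau$ is finite and is the same for all $\rho\in\mathcal P^\circ$. There is a convex, non-affine $\Psi\in C^1(\mathcal P^\circ)$ such that $e^{ct}B_\Psi(\pi^\mu_t,\pi^\nu_t)$ is a $\mathsf P^\mu$-martingale for all $\mu,\nu\in\mathcal P^\circ$.

*Proof.* See Appendix G.

Prop. 2 makes no assertion about the positivity of $c$, the uniqueness of $\Psi$, or the behavior of $\Psi$ at the boundary.

**Remark 1 (Comparison with the literature).** The relative entropy between filters is a supermartingale [5], but this carries no rate. The Lyapunov exponents studied in [6], [7] describe pathwise decay. The explicit bounds in [4], [6]–[8] are positive under sign conditions on the entries of $A$. Geometric ergodicity of the filter is known in discrete time [9].

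The closest work is [3]. For discrete-time finite HMMs, it proves $\chi^2$-stability and derives a decay bound from the Poincaré constants along the trajectory of the filter. To the best of our knowledge, neither the identification of the constant with an eigenvalue nor the identity (3) has appeared before.

**Remark 2 (Borrowed ideas).** Preservation of convexity goes back at least to Kunita [10]. The set $\Omega$ is a section of Rugh's complex cone [11]. Transfer operators for positive random matrices are studied on analytic functions in [12], and their spectral gaps on Hölder spaces are studied in [13]. An eigenfunction problem modulo affine functions also governs the scaling of polar codes [14]. The weights in Appendix G follow an idea of Patterson [15].

## V. Sharp Rates and a Variational Formula

### A. Exact asymptotics

The divergence $B_\Psi$ may vanish on distinct priors, as it does for $h=0$ and $d\ge3$ in the reversible case. An algebraic condition excludes this.

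Let $\mathbb W$ be the space of real antisymmetric $d\times d$ matrices, and write $v\wedge\rho=v\rho^\top-\rho v^\top$. Define linear operators on $\mathbb W$ by

$$\mathsf Aw=A^\top w+wA+\sum_jH_jwH_j,\qquad \mathsf H_jw=H_jw+wH_j .$$

**Assumption 2.** The iterated commutators $\mathsf H_j,\ [\mathsf A,\mathsf H_j],\ [\mathsf A,[\mathsf A,\mathsf H_j]],\dots$ ($1\le j\le m$) have no common invariant subspace other than $\{0\}$ and $\mathbb W$.

**Lemma 2.** Under Assumption 1, Assumption 2 holds whenever the vectors $h(i)+h(k)$, $i<k$, are distinct. In particular, it holds for almost every $h$.

**Proposition 3 (Answer to Q2).** Suppose Assumptions 1 and 2 hold. Modulo affine functions, $-c$ is an algebraically simple eigenvalue of $\mathcal G$, and it is the only one with real part $-c$. The eigenfunction $\Psi$ is strongly convex. It can be normalized so that, for some $\eta>0$ and uniformly in $\mu,\nu\in\mathcal P$, as $T\to\infty$,

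$$\begin{aligned}
e^{cT}\,\mathsf E^\mu\,\mathsf D(\pi^\mu_T|\pi^\nu_T)&=B_\Psi(\mu,\nu)+O(e^{-\eta T}),\\
e^{cT}\,\mathsf E^\mu\,\chi^2(\pi^\mu_T|\pi^\nu_T)&=2B_\Psi(\mu,\nu)+O(e^{-\eta T}),\\
e^{cT}\,\mathsf E^\mu|\pi^\mu_T(f)-\pi^\nu_T(f)|^2&=\kappa_f\,B_\Psi(\mu,\nu)+O(e^{-\eta T}).
\end{aligned}$$

Here $\kappa_f>0$ for every non-constant $f$. Moreover, $c^\rho_\tau=c+O(1/\tau)$ for $\rho\in\mathcal P^\circ$. For distinct $\mu,\nu\in\mathcal P^\circ$ and large $T$,

$$C^{-1}e^{-2cT}\le\operatorname{var}^\nu(y_0(X_0))\le Ce^{-2cT}.$$

*Proof.* Lemma 2 and Prop. 3 are proved in Appendix E.

Under these assumptions, all pairs of distinct priors are forgotten at the same rate. The three error criteria depend on the priors through the same function. Inequality (1) loses only a constant factor.

### B. A horizon-free Poincaré inequality

**Proposition 4 (Answer to Q3).** Under Assumption 1,

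$$c=\sup\{r:\ \mathcal G\Phi+r\Phi\text{ is concave for some strongly convex polynomial }\Phi\},$$

$$c\le\inf\{r:\ \mathcal G\Phi+r\Phi\text{ is convex for some convex, non-affine polynomial }\Phi\}.$$

Under Assumption 2, equality holds in the second line as well.

*Proof.* See Appendix F.

For fixed $r$ and fixed degree, these conditions are linear matrix inequalities in the coefficients of $\Phi$, indexed by $\rho\in\mathcal P$.

**Remark 3 (Relationship to the conditional PI).** Let $\Gamma f(i)=\sum_kA_{ik}(f(k)-f(i))^2$. Differentiation gives

$$\nabla^2\operatorname{Ent}(\rho)[\rho f]=\operatorname{Var}_\rho(f),\qquad -\nabla^2(\mathcal G\operatorname{Ent})(\rho)[\rho f]=\rho(\Gamma f)+\sum_j\operatorname{Cov}_\rho(h^j,f)^2 .$$

Concavity of $\mathcal G\operatorname{Ent}+r\operatorname{Ent}$ is therefore a pointwise form of the conditional PI of [4], with an added observation term. The conditional PI can fail for irreducible signals [4, Ex. 5]. By Prop. 4, optimizing over $\Phi$ removes both that failure and any loss in the rate.

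## VI. Examples

**Two states.** Write $p=\rho(1)$, $\lambda=\lambda_{12}+\lambda_{21}$ for the sum of the two rates, and $\delta^2=\sum_j(h^j(1)-h^j(2))^2$. Then

$$\mathcal G=(\lambda_{21}-\lambda p)\,\partial_p+\tfrac12\delta^2p^2(1-p)^2\,\partial_p^2 .$$

Suppose both rates are positive. Assumption 2 holds because $\dim\mathbb W=1$. For $\Phi=p^2$,

$$-(\mathcal G\Phi)''/\Phi''=2\lambda-\delta^2\big(1-6p(1-p)\big).$$

Prop. 4 gives $2\lambda-\delta^2\le c\le2\lambda+\delta^2/2$. Also $c\ge\lambda$ by [4, Ex. 1], so the filter mixes at the rate of the signal.

**A non-ergodic model.** Take $A=0$ and $\delta>0$ in the same model. Then $\|\mathsf L^\rho_\tau\|^2$ is comparable to $\tilde{\mathsf E}\min_iU_\tau(e_i)$, which is a Gaussian tail of order $\tau^{-1/2}e^{-\delta^2\tau/8}$. Hence $c=\delta^2/8$. The function $\Psi=-\sqrt{p(1-p)}$ satisfies $\mathcal G\Psi=-c\Psi$. Its singularity at the boundary, and the factor $\tau^{-1/2}$, show how this case differs from the irreducible one.

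**A filter that mixes more slowly than its signal.** Take the cycle $1\to2\to3\to4\to1$ with unit rates and $h=\delta\,(1,0,1,0)$, a noisy form of the counterexample in [7]. Here $\lambda=1$.

Fix $\alpha\in(0,\frac12)$. The noiseless observation determines the number of jumps. For large $\delta$, there is consequently an estimator $\hat X_0$, based on $\mathcal Z_1$ and $X_1$, whose error probability is at most $\alpha$ from every initial state. Testing against $\operatorname{sign}v(\hat X_0)$ gives $\tilde{\mathsf E}|S_1v|\ge(1-2\alpha)|v|$ for all $v$. By iteration, $\tilde{\mathsf E}|S_nv|\ge(1-2\alpha)^n|v|$.

For $f=(1,0,-1,0)$, symmetry gives $\mathsf E^{\rho_0}(f(X_0)|\mathcal Z_n)=0$. Therefore $\tilde{\mathsf E}|S_n(\rho_0f)|\le\|(\mathsf L_n^{\rho_0})^*f\|$, and $c\le-2\log(1-2\alpha)$. Thus $c\to0$ as $\delta\to\infty$, and either term can attain the minimum in Prop. 1(iv).

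## Appendix

### A. Proof of Lemma 1

Part (a) follows from (2) and $\tilde{\mathsf E}S_t=e^{tA^\top}$.

For (b), Euler's identity gives $B_\Phi(\mu,\nu)=\Phi(\mu)-\nabla\Phi(\nu)^\top\mu$, and $\nabla\Phi$ is homogeneous of degree zero. Hence

$$B_{\Pi_t\Phi}(\mu,\nu)=\tilde{\mathsf E}\big[\Phi(S_t\mu)-\nabla\Phi(S_t\nu)^\top S_t\mu\big]=\tilde{\mathsf E}\big[U_t(\mu)B_\Phi(\pi^\mu_t,\pi^\nu_t)\big].$$

For (c), the adjoint is

$$(\mathsf L^\rho_t)^*f=\mathsf E^\rho(f(X_0)|\mathcal Z_t,X_t)-\mathsf E^\rho(f(X_0)|\mathcal Z_t).$$

With $v=\rho f$, the first term equals $(S_tv)_x/(S_t\rho)_x$ on $\{X_t=x\}$. Therefore

$$\|(\mathsf L^\rho_t)^*f\|^2=\tilde{\mathsf E}\Big[\sum_x\frac{(S_tv)_x^2}{(S_t\rho)_x}-\frac{(\mathbf 1^\top S_tv)^2}{\mathbf 1^\top S_t\rho}\Big]=\tilde{\mathsf E}\,\nabla^2\operatorname{Ent}(S_t\rho)[S_tv].$$

For (d), take $v=\mu$. The last expression becomes $\mathsf E^\mu\big[\frac{U_t(\mu)}{U_t(\rho)}\chi^2(\pi^\mu_t|\pi^\rho_t)\big]$, and $U_t(\mu)/U_t(\rho)\ge\min f$. ∎

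### B. Estimates for the Zakai flow

Write $\mathsf E=\mathsf E^{\rho_0}$, $U_t=U_t(\rho_0)$ and $\pi^i_t=\pi^{e_i}_t$. Note that $\mathsf P^\rho\le d\,\mathsf P^{\rho_0}$. Define

$$\epsilon_t=\max_{i,k}|\pi^i_t-\pi^k_t|\le2,\qquad b_t=\sup_{\mu,\nu}\mathsf E^\mu|\pi^\mu_t-\pi^\nu_t|^2 .$$

Every $\pi^\rho_t$ is a convex combination of the $\pi^i_t$, so $|\pi^\mu_t-\pi^\nu_t|\le\epsilon_t$.

Let $\Lambda_tw=S_twS_t^\top$ for $w\in\mathbb W$. By Itô's formula,

$$d\Lambda_t=\mathsf A\Lambda_t\,dt+\sum_j\mathsf H_j\Lambda_t\,dZ^j_t .$$

Hence, for any $A$,

$$\tilde{\mathsf E}|\Lambda_tw|\ge|e^{t\mathsf A}w|\ge e^{-Ct}|w|. \tag{4}$$

**Lemma 3.** Under Assumption 1:

(a) $|\Lambda_tw|\le C|w|\,U_t^2\,\epsilon_t$, and $\mathsf E\epsilon_t^2\ge C^{-1}e^{-Ct}$.

(b) For $q>0$, $\mathsf E\epsilon_t^q\le2^qa_q^{\lfloor t\rfloor}$, where $a_q<1$ and $a_q\to0$ as $q\to\infty$.

(c) $b_t/d\le\mathsf E\epsilon_t^2\le Cb_{t-1}$ for $t\ge1$.

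*Proof.* (a) The first bound follows from

$$\Lambda_t(e_i\wedge e_k)=U_t(e_i)U_t(e_k)\,(\pi^i_t-\pi^k_t)\wedge\pi^k_t .$$

The second follows from (4) and $\tilde{\mathsf E}[U_t^2\epsilon_t]\le(\tilde{\mathsf E}U_t^3)^{1/2}(\mathsf E\epsilon_t^2)^{1/2}$.

(b) The argument uses the standard smoothing kernels [16, Ch. 4]. Let $S_{s,t}=S_tS_s^{-1}$, and let $\theta_k$ be the ratio of the largest to the smallest entry of $S_{k,k+1}$. Set $\beta_k=S_{k,t}^\top\mathbf 1$ and

$$K_k(i,x)=\frac{\beta_{k+1}(x)\,S_{k,k+1}(x,i)}{\beta_k(i)}\ \ge\ \frac{\beta_{k+1}(x)}{\theta_k\,|\beta_{k+1}|}.$$

These matrices are stochastic. The vector $\pi^i_t$ is the $i$-th row of $K_0\cdots K_{\lfloor t\rfloor-1}$ times one further stochastic matrix. Doeblin's argument gives

$$\epsilon_t\le2\prod_{k<\lfloor t\rfloor}(1-\theta_k^{-1}).$$

Given $\mathcal Z_k$, the future increments of $Z$ follow a mixture of the laws $\mathsf P^{e_i}$. One may therefore take $a_q=\max_i\mathsf E^{e_i}(1-\theta_0^{-1})^q$.

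(c) The first bound is immediate. For the second, use $U_t\le\theta_0U_t(e_i)$ and condition on $\mathcal Z_1$:

$$\mathsf E|\pi^i_t-\pi^k_t|^2\le\mathsf E^{e_i}\big[\theta_0|\pi^i_t-\pi^k_t|^2\big]\le\mathsf E^{e_i}[\theta_0]\;b_{t-1}.\qquad∎$$

### C. Compactness

**Lemma 4.** Members of $\mathcal B$ are determined by their values on $\mathcal P$, and $\operatorname{Ent}\in\mathcal B$. Under Assumption 1, $\Pi_t$ is a strongly continuous semigroup on $\mathcal B$. For $t>0$ it is compact, and it is bounded from $\mathcal B$ to $C^k(\mathcal P)$ for every $k$.

*Proof.* On $\Omega$, the numbers $\operatorname{Re}(z_i\bar z_j)$ are non-negative and sum to one. Summing over $j$ gives $\operatorname{Re}z_i\ge|z_i|^2$. So $z_i$ lies in the disc with diameter $[0,1]$. On that disc, $\zeta\log\zeta$ is continuous, and it is holomorphic inside. It is thus a uniform limit of polynomials, and $\operatorname{Ent}\in\mathcal B$.

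Let $S$ be a non-negative matrix with positive column sums. Put

$$U(z)=\mathbf 1^\top Sz,\qquad \varphi(z)=Sz/U(z),\qquad T_S\Phi=U\cdot(\Phi\circ\varphi).$$

Then $\operatorname{Re}U>0$ on $\Omega$, so $1/U\in\mathcal B$ by a geometric series. Also $\varphi(\Omega)\subset\Omega$. Hence $T_S$ acts on $\mathcal B$, has norm at most $|S|$, and is strongly continuous in $S$.

Now suppose that the entries of $S$ lie in $[s_-,s_+]$ with $s_->0$, and let $\theta=s_+/s_-$. For $z\in\Omega$,

$$s_-^2\le\operatorname{Re}\big((Sz)_x\overline{(Sz)_y}\big)\le s_+^2 .$$

It follows that $ds_-\le|U(z)|\le ds_+$ and $\operatorname{Re}(\varphi_x\overline{\varphi_y})\ge(d\theta)^{-2}$. Within the hyperplane $\mathbf 1^\top z=1$, the set $\Omega$ therefore contains the ball of radius $(d\theta)^{-2}/3$ about $\varphi(z)$.

Apply this to $S=(1-s)I+s\rho_0\mathbf 1^\top$, $0<s\le1$. It shows that the interior of $\Omega$ is star-shaped about $\rho_0$ and dense in $\Omega$. Members of $\mathcal B$ are holomorphic in the interior, so they are determined by their values on $\mathcal P$. Thus $\Pi_t=\tilde{\mathsf E}\,T_{S_t}$ is a semigroup on $\mathcal B$. It is strongly continuous by dominated convergence.

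Finally, $|\varphi(z')-\varphi(z)|\le C\theta|z'-z|$ when $z\in\Omega$ and $|z'-z|\le1/(2\theta)$. So $T_S\Phi$ is holomorphic, and bounded by $2ds_+\|\Phi\|$, on the $C^{-1}\theta^{-3}$-neighborhood of $\Omega$ in the hyperplane.

Cauchy's estimates bound its derivatives of order $k$ on $\Omega$ by $C_ks_+\theta^{3k}\|\Phi\|$. They bound its Lipschitz constant on $\Omega$ by $Cs_+\theta^3\|\Phi\|$. For $S=S_t$ these bounds are integrable. This proves the $C^k$ estimate, and compactness follows from the Arzelà–Ascoli theorem. ∎

### D. Proof of Proposition 1

Two standard results are used.

- *Krein–Rutman* [17, Thm. 19.2]. Let $K$ be a closed convex cone in a real Banach space, with $K\cap(-K)=\{0\}$ and $K-K$ dense. If a compact operator preserves $K$ and has positive spectral radius, then that radius is an eigenvalue with an eigenvector in $K$.
- *Compact semigroups* [18, Sec. V.3]. Suppose a strongly continuous semigroup is compact for $t>0$. In each right half-plane, the spectrum of its generator consists of finitely many eigenvalues of finite multiplicity. On the complement of their spectral subspaces, the growth bound of the semigroup is the largest real part in the remaining spectrum.

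**Definition of $c$.** Let $\hat\Pi_t$ be the semigroup induced on $\mathcal B$ modulo affine functions. Set $n_t=\|\hat\Pi_t\|$ and $-c=\lim t^{-1}\log n_t$. Writing $\Pi_t=\Pi_1\Pi_{t-1}$ and using Lemma 4,

$$\sup_{\rho\in\mathcal P}|\nabla^2\Pi_t\Phi(\rho)|\le C\,n_{t-1}\|\Phi\|,\qquad t\ge1. \tag{5}$$

Let $\Phi_0(\rho)=\sum_i\rho_i^2$. Its Bregman divergence is the squared Euclidean distance. By (5) and Lemmas 1(b) and 3(c),

$$b_t\le e^{-ct+o(t)},\qquad \mathsf E\epsilon_t^2\le e^{-ct+o(t)} \tag{6}$$

if $c$ is finite. If $c=\infty$, the same argument gives super-exponential decay, which Lemma 3(a) excludes. So $c<\infty$.

**Part (ii).** The space $\mathcal B$ is the complexification of its subspace of functions that are real on $\mathcal P$. In that subspace, taken modulo affine functions, let $K$ be the cone of functions convex on $\mathcal P$.

The cone $K$ is closed, and $K\cap(-K)=\{0\}$ by Lemma 4. Every real polynomial is a difference of convex polynomials, so $K-K$ is dense. By Lemma 1(a), $\hat\Pi_1$ preserves $K$. The Krein–Rutman theorem gives a convex, non-affine $\Psi_0$ with $\Pi_1\Psi_0\equiv e^{-c}\Psi_0$.

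The path $t\mapsto e^{ct}\hat\Pi_t\Psi_0$ is continuous, has period one, and stays in $K$. Its average $\Psi$ over one period is therefore convex and non-affine, and it satisfies $\Pi_t\Psi\equiv e^{-ct}\Psi$. Lemma 4 shows that $\Psi$ is smooth on $\mathcal P$.

Lemma 1(b) now gives (3). Under $\mathsf P^\mu$ and given $\mathcal Z_s$, the future increments of $Z$ have the law of $Z$ under the prior $\pi^\mu_s$. Applying (3) at time $s$ gives the martingale property.

Since $B_\Psi(\mu,\nu)\le C|\mu-\nu|^2$, (3) implies $e^{-ct}\le Cb_t$. Hence $c>0$ by Lemma 3(b), (c).

**Part (i).** Lemma 1(c) and (5) give $\|\mathsf L^\rho_t\|^2\le Cn_{t-1}$. For the reverse bound, choose $\mu\in\mathcal P^\circ$ with $B_\Psi(\mu,\rho)>0$. By (3) and Lemma 1(d),

$$e^{-ct}B_\Psi(\mu,\rho)\le C\,\mathsf E^\mu|\pi^\mu_t-\pi^\rho_t|^2\le C\,\mathsf E^\mu\chi^2(\pi^\mu_t|\pi^\rho_t)\le C\|\mathsf L^\rho_t\|^2 .$$

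**Part (iii).** The affine functions form a finite-dimensional invariant subspace, on which $\mathcal G$ acts as $A$. So the spectrum of $\mathcal G$ is the union of the spectrum of $A$ and the spectrum on the quotient. The latter contains $-c$ and lies in $\{\operatorname{Re}\zeta\le-c\}$.

**Part (iv).** Let $\|\Phi\|_{C^2}\le1$, and let $\rho\mapsto\rho(f_n)$ be the tangent of $\Pi_n\Phi$ at $\rho_0$. By Lemma 1(b),

$$\sup_\rho|\Pi_n\Phi(\rho)-\rho(f_n)|\le Cb_n .$$

Applying $\Pi_1$ gives $f_{n+1}=e^Af_n+r_n$ with $|r_n|\le C(b_n+b_{n+1})$. By (6) and variation of constants, $f_n$ converges to a constant $M(\Phi)$, with error at most $e^{-\min(\lambda,c)n+o(n)}$. The functional $M$ is positive and normalized, so it defines the unique invariant law. Non-integer times follow because $\Pi_t$ contracts the supremum norm.

For the lower bound, affine test functions give the rate $\lambda$. The rate $c$ comes from $\Psi$. Indeed, the quantity $\Psi(\mu)+\Psi(\nu)-2\Psi(\frac{\mu+\nu}2)$ is positive for some $\mu,\nu$, and replacing $\Psi$ by $\Pi_t\Psi$ multiplies it by exactly $e^{-ct}$. ∎

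### E. Proofs of Lemma 2 and Proposition 3

**Proof of Lemma 2.** The matrices $e_i\wedge e_k$, $i<k$, are joint eigenvectors of the $\mathsf H_j$, with distinct eigenvalues $h(i)+h(k)$. A common invariant subspace is therefore spanned by some of them.

For distinct $i,k,l$, the coefficient of $e_l\wedge e_k$ in $[\mathsf A,\mathsf H_j](e_i\wedge e_k)$ is $A_{il}(h^j(i)-h^j(l))$. When $A_{il}>0$, it is non-zero for some $j$. So the set of spanning pairs is closed under moving one of two tokens along an edge of the chain to a vacant state.

Such moves lead from $\{i,k\}$ to $\{l,k\}$ for any $l\ne k$. To see this, follow a simple path from $i$ to $l$. If it passes through $k$, first move the token at $k$ to $l$, and then move the token at $i$ to $k$. Hence all pairs are reached. ∎

**Lemma 5.** Under Assumption 2, if $t>0$ and $w\neq0$, no proper subspace of $\mathbb W$ contains $\Lambda_tw$ almost surely.

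*Proof.* Put $\mathsf H_j(s)=e^{-s\mathsf A}\mathsf H_je^{s\mathsf A}$. The Wiener chaos kernels of $\Lambda_tw$ are

$$e^{t\mathsf A}\,\mathsf H_{j_n}(s_n)\cdots\mathsf H_{j_1}(s_1)\,w,\qquad n\ge0,\quad 0<s_1<\dots<s_n<t .$$

A linear functional that annihilates $\Lambda_tw$ almost surely annihilates these kernels. By analyticity, it does so for all real $s_1,\dots,s_n$.

The span of the vectors $\mathsf H_{j_n}(s_n)\cdots\mathsf H_{j_1}(s_1)w$ contains $w$. It is invariant under every $\mathsf H_j(s)$, and hence under the commutators in Assumption 2. It therefore equals $\mathbb W$, and the functional is zero. ∎

Two further facts are needed. First, choose $q>3$ with $a_q<e^{-c-1}$. Interpolating between (6) and Lemma 3(b) by Hölder's inequality gives, for some $\eta>0$,

$$\mathsf E\epsilon_t^3\le Ce^{-(c+\eta)t}. \tag{7}$$

Second, for $\Phi\in C^2(\mathcal P)$ define a quadratic form on $\mathbb W$ by $Q_\pi(w)=\nabla^2\Phi(\pi)[w\mathbf 1]$. Since

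$$\Lambda_t(v\wedge\rho)\mathbf 1=U_t(\rho)S_tv-(\mathbf 1^\top S_tv)S_t\rho ,$$

equation (2) yields

$$\nabla^2(\Pi_t\Phi)(\rho)[v]=\tilde{\mathsf E}\big[U_t(\rho)^{-3}\,Q_{\pi^\rho_t}\big(\Lambda_t(v\wedge\rho)\big)\big]. \tag{8}$$

**Lemma 6.** Suppose Assumptions 1 and 2 hold. Let $\Phi\in\mathcal B$ be convex and non-affine, with $\Pi_{t_0}\Phi\equiv e^{-ct_0}\Phi$ for some $t_0>0$. Then $\Phi$ is strongly convex.

*Proof.* By Lemma 4, $\Phi$ is smooth, so $Q_\pi$ is Lipschitz in $\pi$. For $t\in t_0\mathbb N$, define positive semidefinite forms

$$q_t(w)=e^{ct}\,\tilde{\mathsf E}\big[U_t^{-3}\,Q_{\pi^{\rho_0}_t}(\Lambda_tw)\big].$$

The set $N=\{w:q_t(w)\to0\}$ is a linear subspace of $\mathbb W$.

Fix $\rho\in\mathcal P^\circ$. The ratio $U_t(\rho)/U_t$ lies between two positive constants. Multiply (8) by $e^{ct}$, so that its left-hand side becomes $\nabla^2\Phi(\rho)[v]$. On the right, replace $Q_{\pi^\rho_t}$ by $Q_{\pi^{\rho_0}_t}$. By Lemma 3(a), the error is at most $Ce^{ct}\mathsf E\epsilon_t^3$, which tends to zero by (7). The resulting expression lies between constant multiples of $q_t(v\wedge\rho)$. Therefore

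$$\nabla^2\Phi(\rho)[v]=0\iff v\wedge\rho\in N,\qquad \rho\in\mathcal P^\circ .$$

Since $\Phi$ is not affine, $N\neq\mathbb W$.

Suppose now that $\nabla^2\Phi(\rho)[v]=0$ for some $\rho\in\mathcal P$ and $v\notin\mathbb R\rho$. By (2) and convexity, $\nabla^2\Phi(\pi^\rho_{t_0})[S_{t_0}v]=0$ almost surely. Because $\pi^\rho_{t_0}\in\mathcal P^\circ$, it follows that $\Lambda_{t_0}(v\wedge\rho)\in N$ almost surely. This contradicts Lemma 5. ∎

**Proof of Prop. 3.** *Simplicity.* By Lemma 6, $\Psi$ is strongly convex. Let $\Phi$ be any real solution of $\Pi_{t_0}\Phi\equiv e^{-ct_0}\Phi$, and let $s$ be the least number with $\Phi\preceq s\Psi$. By compactness of $\mathcal P$, the function $s\Psi-\Phi$ is convex but not strongly convex. Lemma 6 forces it to be affine.

Take an eigenfunction on the quotient with eigenvalue $-c+i\omega$. Apply the above to its real and imaginary parts, with $\omega t_0\in2\pi\mathbb Z$. The eigenfunction is then a multiple of $\Psi$, and $\omega=0$.

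A Jordan block would give a smooth real $\Phi$ with $e^{ct}\Pi_t\Phi\equiv\Phi+t\Psi$. From $\Phi\preceq s\Psi$ one would obtain $\Phi+t\Psi\preceq s\Psi$ for all $t$, which is impossible.

*Asymptotics.* The spectral decomposition of $\hat\Pi_t$ and Lemma 4 give a linear functional $\kappa$ and, after decreasing $\eta$,

$$\sup_{\mathcal P}\big|\nabla^2\big(e^{cT}\Pi_T\Phi-\kappa(\Phi)\Psi\big)\big|\le Ce^{-\eta T}\|\Phi\|,\qquad\Phi\in\mathcal B,\ T\ge1. \tag{9}$$

If $a\Psi\preceq\Phi$ with $a>0$, then $\kappa(\Phi)\ge a$. This applies to $\operatorname{Ent}$, so $\Psi$ can be scaled to make $\kappa(\operatorname{Ent})=1$. Lemma 1(b) now gives the first formula.

The third formula follows with $\Phi(\rho)=\rho(f)^2$ and $\kappa_f=\kappa(\Phi)$. Here $Q_\pi(w)=2(f^\top w\mathbf 1)^2$, which is not identically zero when $f$ is non-constant. By (8) and Lemma 5, $\Pi_1\Phi$ is strongly convex. Hence $\kappa_f=e^c\kappa(\Pi_1\Phi)>0$.

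For the second formula, use

$$|(x-1)^2-2(x\log x-x+1)|\le C|x-1|^3,\qquad x\ge0 .$$

Every coordinate of $\pi^\nu_T$ is at least $1/(d\theta)$, where $\theta$ is the ratio of the extreme entries of $S_{T-1,T}$. The moments of $\theta$ under $\mathsf E$ are bounded uniformly in $T$. Since $\epsilon_T\le2$, Hölder's inequality gives, for every $p>1$,

$$\mathsf E^\mu\big|\chi^2(\pi^\mu_T|\pi^\nu_T)-2\mathsf D(\pi^\mu_T|\pi^\nu_T)\big|\le C\,\mathsf E[\theta^2\epsilon_T^3]\le C_p(\mathsf E\epsilon_T^3)^{1/p}.$$

Take $p$ close to one, apply (7), and decrease $\eta$ again.

By Lemma 1(c) and (9), $e^{c\tau}\|\mathsf L^\rho_\tau\|^2$ has a positive limit. Thus $c^\rho_\tau=c+O(1/\tau)$. Finally,

$$\operatorname{var}^\nu(y_0(X_0))\le\|\mathsf L^\nu_T\|^2\,\mathsf E^\nu\chi^2(\pi^\mu_T|\pi^\nu_T)\le Ce^{-2cT},$$

because $\mathsf P^\nu\le C\mathsf P^\mu$. The matching lower bound follows from (1). ∎

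### F. Proof of Proposition 4

For a polynomial $\Phi$, Dynkin's formula gives

$$e^{rt}\Pi_t\Phi-\Phi=\int_0^te^{rs}\,\Pi_s(\mathcal G\Phi+r\Phi)\,ds .$$

Suppose $\Phi$ is strongly convex and $\mathcal G\Phi+r\Phi$ is concave. Then $e^{rt}\Pi_t\Phi\preceq\Phi$ and $\Psi\preceq C\Phi$. Hence $e^{(r-c)t}\Psi\preceq C\Phi$ for all $t$, which implies $r\le c$.

Suppose instead that $\Phi$ and $\mathcal G\Phi+r\Phi$ are convex and that $\Phi$ is not affine. Then $B_\Phi\le e^{rt}B_{\Pi_t\Phi}\le Ce^{rt}b_t$. By (6), $r\ge c$.

Now fix $r<c$ and set

$$\Phi=\int_0^Te^{rt}\,\Pi_t\Phi_0\,dt .$$

On $\mathcal P$, the derivatives of $T_{S_t}\Phi_0$ are bounded by polynomials in the quantities $U_t(e_i)^{\pm1}$. So $\Phi\in C^\infty(\mathcal P)$. By (2) and the invertibility of $S_t$, $\Phi$ is strongly convex. The semigroup property gives

$$\mathcal G\Phi+r\Phi=e^{rT}\Pi_T\Phi_0-\Phi_0 .$$

By (5), the right-hand side is strongly concave for large $T$. Both strict properties persist when $\Phi$ is approximated by polynomials in $C^4(\mathcal P)$. This proves the first formula.

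Under Assumption 2 and for $r>c$, both $\Psi$ and $\mathcal G\Psi+r\Psi\equiv(r-c)\Psi$ are strongly convex. Polynomial approximation of $\Psi$ gives equality in the second formula. ∎

### G. Proof of Proposition 2

**Comparison of priors.** For $\rho\in\mathcal P^\circ$, write $u=S_t\rho$ and define

$$g_t(\rho,w)=\tilde{\mathsf E}\Big[\frac1{2U_t(\rho)}\sum_{x,y}\frac{(\Lambda_tw)_{xy}^2}{u_xu_y}\Big].$$

The formula in Appendix A shows that $\nabla^2(\Pi_t\operatorname{Ent})(\rho)[v]=g_t(\rho,v\wedge\rho)$. With $\underline\rho=\min_i\rho_i$, one has $d\underline\rho\,S_t\rho_0\le u\le d\,S_t\rho_0$ entrywise. Hence

$$d^{-3}g_t(\rho_0,w)\le g_t(\rho,w)\le(d\underline\rho)^{-3}g_t(\rho_0,w). \tag{10}$$

Put $\xi^i_x=S_t(x,i)/u_x\in[0,1/\rho_i]$. Then

$$\frac{\Lambda_t(e_i\wedge\rho)_{xy}}{u_xu_y}=\xi^i_x-\xi^i_y,\qquad \frac{\Lambda_t(e_i\wedge e_k)_{xy}}{u_xu_y}=(\xi^i_x-\xi^i_y)\xi^k_y-(\xi^k_x-\xi^k_y)\xi^i_y .$$

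Consequently, the three quantities

$$\max_{|w|\le1}g_t(\rho,w),\qquad \sum_ig_t(\rho,e_i\wedge\rho),\qquad \|\mathsf L^\rho_t\|^2$$

are comparable, with constants that depend only on $\rho$. By (10), they are comparable to $g(t):=\|\mathsf L^{\rho_0}_t\|^2$. Thus $c$ does not depend on $\rho$, and

$$|\nabla^2(\Pi_t\operatorname{Ent})(\rho)|\le C\underline\rho^{-3}g(t). \tag{11}$$

By Cauchy–Schwarz, $(\tilde{\mathsf E}|\Lambda_tw|)^2\le2g_t(\rho_0,w)\,\tilde{\mathsf E}U_t^3$. So (4) gives $c<\infty$.

Since $\|\mathsf L^\rho_s\|\le1$ for all $\rho\in\mathcal P^\circ$, Lemma 1(c) gives $\Pi_s\operatorname{Ent}\preceq\operatorname{Ent}$. Applying $\Pi_t$ shows that $g$ is non-increasing.

**Construction of $\Psi$.** Let $G(t)=e^{ct}g(t)$, so that $\limsup t^{-1}\log G(t)=0$. Choose $T_n\ge n^2$ with $G(T_n)\ge e^{-T_n/(2n)}$. Set

$$k_n(t)=e^{-|t-T_n|/n},\qquad N_n=\int_0^\infty k_n(t)G(t)\,dt<\infty .$$

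Monotonicity of $g$ gives $N_n\ge C^{-1}G(T_n)$. For each fixed $s$, therefore,

$$N_n^{-1}\int_0^sk_nG\,dt\to0,\qquad e^{-s/n}\le\frac{k_n(t-s)}{k_n(t)}\le e^{s/n}. \tag{12}$$

Define convex functions

$$\Psi_n=N_n^{-1}\int_0^\infty k_n(t)\,e^{ct}\,B_{\Pi_t\operatorname{Ent}}(\,\cdot\,,\rho_0)\,dt .$$

They vanish to first order at $\rho_0$. By (11), their Hessians are bounded by $C\underline\rho^{-3}$. A subsequence converges in $C^1_{\rm loc}(\mathcal P^\circ)$ to a convex function $\Psi$.

To see that $\Psi$ is not affine, let $\mu_i=(e_i+\rho_0)/2$. For $\rho$ on the segment from $\rho_0$ to $\mu_i$, one has $(\mu_i-\rho_0)\wedge\rho=\frac12e_i\wedge\rho_0$. Taylor's formula and (10) give

$$\sum_iB_{\Pi_t\operatorname{Ent}}(\mu_i,\rho_0)\ge C^{-1}g(t).$$

Hence $\sum_i\Psi(\mu_i)>0$, while $\Psi$ vanishes to first order at $\rho_0$.

**Dissipation.** Let $\mu,\nu\in\mathcal P^\circ$. Lemma 1(b) and the Markov property give

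$$\mathsf E^\mu B_{\Psi_n}(\pi^\mu_s,\pi^\nu_s)=\frac{e^{-cs}}{N_n}\int_s^\infty k_n(t-s)\,e^{ct}\,B_{\Pi_t\operatorname{Ent}}(\mu,\nu)\,dt .$$

By (11) and (12), the right-hand side tends to $e^{-cs}B_\Psi(\mu,\nu)$ along the subsequence.

On the left, the integrand is at most $C$ times the inverse cube of the smallest coordinate of $\pi^\mu_s$ and $\pi^\nu_s$. This bound is integrable because $\pi^\rho_s(x)\ge S_s(x,x)\rho_x/U_s(\rho)$. Dominated convergence gives (3). The filters remain in $\mathcal P^\circ$, so the martingale property follows as in Appendix D. ∎

## References

[1] J. W. Kim, A. A. Joshi and P. G. Mehta, "Backward map for filter stability analysis," arXiv:2405.01127.

[2] J. W. Kim and P. G. Mehta, "Variance decay property for filter stability," arXiv:2305.12850.

[3] P. G. Mehta, "Duality theory for filter stability in hidden Markov models," arXiv:2610.15085.

[4] J. W. Kim, P. G. Mehta and S. Meyn, "The conditional Poincaré inequality for filter stability," arXiv:2103.14631.

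[5] J. M. C. Clark, D. L. Ocone and C. Coumarbatch, "Relative entropy and error bounds for filtering of Markov processes," *Math. Control Signals Systems* 12, 1999.

[6] R. Atar and O. Zeitouni, "Lyapunov exponents for finite state nonlinear filtering," *SIAM J. Control Optim.* 35, 1997.

[7] P. Baxendale, P. Chigansky and R. Liptser, "Asymptotic stability of the Wonham filter: ergodic and nonergodic signals," *SIAM J. Control Optim.* 43, 2004.

[8] S. N. Cohen and E. Fausti, "Exponential contractions and robustness for approximate Wonham filters," arXiv:2305.02256.

[9] F. Le Gland and L. Mevel, "Exponential forgetting and geometric ergodicity in hidden Markov models," *Math. Control Signals Systems* 13, 2000.

[10] H. Kunita, "Asymptotic behavior of the nonlinear filtering errors of Markov processes," *J. Multivariate Anal.* 1, 1971.

[11] H. H. Rugh, "Cones and gauges in complex spaces: spectral gaps and complex Perron–Frobenius theory," *Ann. of Math.* 171, 2010.

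[12] M. Pollicott, "Maximal Lyapunov exponents for random matrix products," *Invent. Math.* 181, 2010.

[13] Y. Guivarc'h and É. Le Page, "Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions," *Ann. Inst. H. Poincaré Probab. Statist.* 52, 2016.

[14] S. H. Hassani, K. Alishahi and R. Urbanke, "Finite-length scaling for polar codes," *IEEE Trans. Inform. Theory* 60, 2014.

[15] S. J. Patterson, "The limit set of a Fuchsian group," *Acta Math.* 136, 1976.

[16] O. Cappé, E. Moulines and T. Rydén, *Inference in Hidden Markov Models*, Springer, 2005.

[17] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.

[18] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*, Springer, 2000.
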